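# Splittable Multicast for Federated Learning over Dynamic Satellite Networks: Moving Server or Changing Mesh?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao et al. classified the routing problems of in-orbit federated learning (FL), but left out multicast with splittable flow. We study this case for links with equal capacity in both directions. We ask whether one routing can serve every client about as well as if that client had the network to itself. The answer depends on which part of the network changes. Suppose the inter-satellite mesh is fixed while the server's contacts vary arbitrarily. Then a polynomial-time algorithm, using no coding, delivers a model of size $q$ to every client by the first snapshot in which that client's own maximum flow reaches $2.55q$. For a common deadline, $1.59q$ suffices. If the mesh is reconfigured once, optimal routing is NP-hard and the worst-case loss is polylogarithmic in the network size. If it is reconfigured twice, the loss is polynomial.

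## I. Introduction

A round of in-orbit FL begins with a server distributing one model to many satellites over a time-varying graph (TVG). Zhao, Yuan, Deng, Cao, and Dong [1] determined which versions of this task are tractable. They consider two ways of saving capacity: replicating data at relays, and splitting the model over several routes. They explicitly set aside the combination, in which different pieces of the model follow different multicast trees.

The combination has a natural benchmark. No client can receive more than its maximum flow from the server, even if relays use network coding. In a static network, trees attain this bound when all nodes are receivers [2]. Bang-Jensen, Frank, and Jackson [3], whose work is the closest to ours, proved that in a static Eulerian digraph every node can attain its own bound at the same time. See [4] for the networking interpretation. In general digraphs, the loss from using trees equals the integrality gap of the directed Steiner tree relaxation [5], which can be polynomial [6], [7].

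These results do not settle the case of a TVG. Even if every link is symmetric, caching only moves data forward in time, so the TVG is neither undirected nor Eulerian. Classical connectivity theorems are also known to fail in temporal graphs [8]. The recent work [9] bounds the loss in broadcast time by $O(\log n)$ in a different model, with a static network, a stationary source, and unit transit times.

A satellite network changes in two ways. A ground station acting as the server passes from one satellite to another, and the inter-satellite links may themselves be switched. A TVG records both in the same way, which prompts the following question.

***Question:*** *Can splittable multicast serve all clients at once nearly as well as each could be served alone, and does it matter whether the server moves or the mesh changes?*

We call the ratio between the smallest client's maximum flow and the largest model deliverable to all clients the *price of sharing*. Our contributions, summarized in Table I, are as follows.

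- **Server motion costs only a constant.** On a fixed mesh with arbitrary contacts, the price is at most $e/(e-1)<1.59$. Our main result, Theorem 7, gives the factor $1/(1-e^{-1/2})<2.55$ even when every client has its own deadline. To our knowledge, no bound independent of the network size was known in either case.
- **Mesh changes cost more than any constant.** The worst-case price is polylogarithmic with one reconfiguration and polynomial with two.
- **The main result also applies to uploading.** If relays can add updates, a constant factor of extra capacity removes the need for client selection on a fixed mesh.

**Table I.** Splittable multicast with symmetric links on a TVG with $n$ nodes.

| Dynamics | Worst-case price of sharing | Exact optimization |
|---|---|---|
| Fixed mesh, stationary server | $1$ | Polynomial |
| Fixed mesh, moving server | Between $63/62$ and $e/(e-1)$ | Open |
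| One reconfiguration | Between $\Omega(\log^2 n/(\log\log n)^2)$ and $O(\log^3 n)$ | NP-hard |
| Two reconfigurations | $\Omega(n^{0.012})$ | NP-hard |

**Remark 1.** The lower bounds in the last two rows adapt known Steiner tree gap constructions. What they add is the number of symmetric snapshots needed. We do not claim that our constants or exponents are optimal. $\Box$

## II. Preliminaries

### A. Time-Varying Graphs

We use the model of [1]. There are a server $s$, a set $\mathcal I$ of satellites other than $s$, clients $\mathcal C\subseteq\mathcal I$, and snapshots $1,\dots,K$. Node $i\S k$ is the copy of $i$ in snapshot $k$. Caching arcs of unlimited capacity join consecutive copies of each satellite and of the server. Data may travel several hops within a snapshot.

In snapshot $k$, satellites $i$ and $j$ are linked with capacity $p^k_{ij}=p^k_{ji}$ in each direction. The server can send $b^k_i$ to satellite $i$, and we call $b$ the *contact plan*. All data are nonnegative and rational. For $Z\subseteq\mathcal I$, let
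$$\delta_k(Z)=\sum_{i\in\mathcal I\setminus Z,\ j\in Z}p^k_{ij}.$$
For any vector $a$, write $a(Z)=\sum_{i\in Z}a_i$.

The mesh is *fixed* if $p^k_{ij}=\tau_k r_{ij}$, where $\tau_k>0$ is the duration of snapshot $k$ and $r_{ij}$ is a constant link rate. We then write $\delta_k=\tau_k\delta$ and $t_k=\tau_1+\dots+\tau_k$, with $t_0=0$. A TVG has $R$ *reconfigurations* if its snapshots can be divided into $R+1$ consecutive blocks, each with a fixed mesh. The contact plan is unrestricted in all cases.

The function $\delta$ is submodular. Because links are symmetric, it also satisfies
$$\delta(X\setminus Y)+\delta(Y\setminus X)\le\delta(X)+\delta(Y).\tag{1}$$

### B. Splittable Multicast and Objective Function

A *routing* divides the model into finitely many pieces of total size $q$ and gives each piece an arborescence rooted at $s\S1$. The pieces using an arc must fit within its capacity. Let $k_c$ be the first snapshot by which client $c$ holds every piece. The objectives in [1] are the weighted sum (WS) $\sum_c w_ck_c$ and the min-max (MM) value $\max_c k_c$.

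For nonempty $X\subseteq\mathcal I$, let $f_X(d)$ be the maximum flow from $s\S1$ to $\{i\S d:i\in X\}$, and write $f_c=f_{\{c\}}$. No caching arc enters the sink side of a finite cut, so
$$f_X(d)=\min_{Z_1\supseteq\dots\supseteq Z_d\supseteq X}\ \sum_{k\le d}\big[\delta_k(Z_k)+b^k(Z_k)\big].\tag{2}$$
Every routing satisfies $f_c(k_c)\ge q$. If $q^*>0$ is the largest size deliverable to all clients by snapshot $K$, the price of sharing is $\min_c f_c(K)/q^*$.

### C. Tools

We use two published results.

**[Splitting off [10], [11]]** Let $z$ be a node of an Eulerian directed multigraph, and let $(z,w)$ be an arc. There is an arc $(u,z)$ such that replacing the two by $(u,w)$ preserves the maximum flow value between every ordered pair of nodes other than $z$.

**[Group Steiner tree]** Consider an undirected graph with at most $n$ nodes, edge lengths $\ell\ge0$, a root, and at most $n$ node sets called groups. Suppose $x\ge0$ puts weight at least one on every cut separating the root from an entire group. Then some tree containing the root meets every group and has length $O(\log^3 n)\sum_e\ell_ex_e$ [12], [13]. There are instances in which every such tree has length $\Omega(\log^2n/(\log\log n)^2)\sum_e\ell_ex_e$ [14].

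We also need two simple lemmas. The first is the usual nesting of parametric minimum cuts [15].

**Lemma 1.** *Let $\mu>0$, and let $\sigma^1\le\sigma^2\le\cdots$ be vectors on $\mathcal I$. Let $Z_k$ be an inclusion-minimal minimizer of $g_k(Z)=\mu\delta(Z)+\sigma^k(Z)$ over $Z\supseteq X$. Then $Z_1\supseteq Z_2\supseteq\cdots$.*

*Proof.* Submodularity and the optimality of $Z_k$ give $g_k(Z_k\cap Z_{k+1})\le g_k(Z_{k+1})$. Since $g_{k+1}-g_k$ is monotone under inclusion, the same inequality holds for $g_{k+1}$. Minimality of $Z_{k+1}$ gives $Z_{k+1}\subseteq Z_k$. ∎

Call $\beta\ge 0$ a *postponement* of $b$ if $\sum_{h\le k}\beta^h_i\le\sum_{h\le k}b^h_i$ for all $i$ and $k$.

**Lemma 2.** *A routing for a postponement of $b$ can be converted in polynomial time into a routing for $b$ in which no data arrives later.*

*Proof.* For each $i$, list the data sent from $s$ to $i$ in snapshot order, and fill the contacts $b^1_i,b^2_i,\dots$ from this list. Everything reaches $i$ no later than before and can be cached until needed. At most $K$ pieces per satellite are subdivided. ∎

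## III. Global Model Distribution: Fixed Mesh

### A. Tractable Problem Variants

We start with one snapshot. The next lemma adapts the splitting-off argument of [3] to satellites that already hold arbitrary parts of the model.

**Lemma 3.** *Suppose that, at the start of snapshot $k$, each satellite $i$ holds a part of the model of size $a_i$, and all satellites in a set $F$ hold the whole model. For $i\notin F$, let*
$$\lambda_i=\min\{\delta_k(Z)+b^k(Z): i\in Z\subseteq\mathcal I\setminus F\}.$$
*One can find in polynomial time transmissions within snapshot $k$ after which every $i\notin F$ holds at least $\gamma_i=\min\{q,a_i+\lambda_i\}$.*

*Proof.* Scale the data to integers and merge $F$ into $s$. Give each arc into $s$ the capacity of its reverse; these arcs will never be used. The digraph is now Eulerian, and $\lambda_i$ is its maximum $s$–$i$ flow. Set $\gamma_s=q$. We prove the claim for all Eulerian digraphs by induction on the number of nodes. It is trivial when only $s$ remains.

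Choose $z\ne s$ with the smallest $\gamma_z$. Split off all arcs at $z$, discarding loops. The remaining digraph is Eulerian and has the same values $\lambda_i$. By induction, some sequence of transmissions in it meets the targets of its nodes.

Carry out this sequence in the original digraph, sending through $z$ the data assigned to split arcs. Omit every transmission into $z$ of data that $z$ already holds at that point. All other nodes still meet their targets, and everything sent into $z$ is new to $z$.

Now consider each in-neighbor $u$ of $z$. Send on $(u,z)$ data that $u$ holds and $z$ lacks, until the arc is full or no such data remains. If the latter happens for some $u$, then $z$ holds at least $\gamma_u\ge\gamma_z$. Otherwise all arcs into $z$ are full of new data, and $z$ holds at least $a_z+\lambda_z$. This completes the induction.

For the running time, treat each pair $(u,w)$ once and split off the largest admissible amount, found by binary search and maximum flows. Splitting never increases a cut, so an exhausted pair cannot become admissible again. One pass therefore isolates $z$. Represent the model by $[0,q)$ and select data from left to right. Each selection creates at most one new interval endpoint, and there are $O(|\mathcal I|^3)$ selections. The number of pieces thus stays polynomial when the lemma is applied to all snapshots in turn. ∎

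**Theorem 4.** *Suppose the mesh is fixed and each contact rate $b^k_i/\tau_k$ is nondecreasing in $k$, as it is for a stationary server. Then one can find in polynomial time a routing in which every client $c$ holds $\min\{q,f_c(d)\}$ by every snapshot $d$. In particular, WS and MM are polynomial-time solvable.*

*Proof.* Apply Lemma 3 with $F=\emptyset$ in each snapshot. By snapshot $d$, client $c$ holds either the whole model or at least
$$\sum_{k\le d}\tau_k\min_{Z\ni c}\big[\delta(Z)+b^k(Z)/\tau_k\big].$$
By Lemma 1 the minimizers can be chosen nested. By (2) the sum is then at least $f_c(d)$. ∎

### B. Moving Server with a Common Deadline

For general contact plans, the guarantee of Lemma 3 alone can be arbitrarily poor. A short contact may deposit far more data than the mesh can carry during that contact, and the lemma promises nothing once the server has left.

We therefore spread each contact evenly over the time remaining until the deadline $d$, as in the average-rate rule for speed scaling [16]. Define
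$$\sigma^k_i=\sum_{h\le k}\frac{b^h_i}{t_d-t_{h-1}},\qquad k\le d.\tag{3}$$
The analysis averages over stretchings of the time axis, an idea familiar from scheduling [17]. The parameter $\mu$ will later let us reserve part of the mesh.

**Lemma 5.** *On a fixed mesh, for every nonempty $X$ and every $\mu>0$,*
$$\sum_{k\le d}\tau_k\min_{Z\supseteq X}\big[\mu\delta(Z)+\sigma^k(Z)\big]\ \ge\ (1-e^{-\mu})f_X(d).$$

*Proof.* Put $T=t_d$, and choose nested minimizers $Z_1\supseteq\dots\supseteq Z_d$ by Lemma 1. Let $y_i=\sum_{k\le d:\,i\notin Z_k}\tau_k$. Thus $i$ leaves the chain at time $T-y_i$, and $y_i=0$ for $i\in X$. The left-hand side equals $\mu D+B$, where
$$D=\sum_{\{i,j\}}r_{ij}|y_i-y_j|,\qquad B=\sum_i\sum_{h\le d}b^h_i\Big(1-\frac{y_i}{T-t_{h-1}}\Big)^+.$$

For $u\in(0,1]$ and $t\in[0,T)$, define
$$Y_u(t)=\{i:y_i<u(T-t)\},\qquad B(u)=\sum_{h\le d}b^h\big(Y_u(t_{h-1})\big).$$
Then $\int_0^1B(u)\,du=B$. The sets $Y_u(t)$ contain $X$ and shrink as $t$ grows. They separate $i$ from $j$ for a duration of at most $|y_i-y_j|/u$, so
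$$\int_0^T\delta(Y_u(t))\,dt\le D/u.$$

For each $h\le d$, choose among the sets $Y_u(t)$ with $t\in[t_{h-1},t_h)$ one with the smallest $\delta$. It is contained in $Y_u(t_{h-1})$, and the chosen sets form a chain. Substituting this chain in (2) gives
$$f_X(d)\le D/u+B(u).$$
Integrating over $u\in[e^{-\mu},1]$ gives $(1-e^{-\mu})f_X(d)\le\mu D+B$. ∎

**Theorem 6.** *On a fixed mesh with any contact plan, a model of size $q\le(1-1/e)\min_cf_c(K)$ can be delivered to all clients by snapshot $K$. The routing can be found in polynomial time.*

*Proof.* Take $d=K$ in (3). The plan $\beta^k=\tau_k\sigma^k$ is a postponement of $b$. Apply Lemma 3 to it in each snapshot, with $F=\emptyset$. Lemma 5 with $\mu=1$ shows that every client finishes, and Lemma 2 converts the routing back to $b$. ∎

### C. Moving Server with Individual Deadlines

Individual deadlines create a conflict. An urgent client wants a contact released quickly, while a client behind slow links wants the same contact spread over a long time. Dividing the contact equally among the deadlines would lose an unbounded factor.

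We resolve the conflict by using finished clients as servers. We release data for early clients only at rates that they could later send back over half of the mesh capacity. Later clients may then treat these releases as if they never stopped.

Let $\alpha=1-e^{-1/2}>0.393$.

**Theorem 7.** *Consider a fixed mesh with any contact plan, and deadlines $d_c$ such that $q\le\alpha f_c(d_c)$ for every client $c$. One can find in polynomial time a routing with $k_c\le d_c$ for every $c$.*

*Proof.* Number the clients $c_1,\dots,c_N$ so that their deadlines satisfy $d_1\le\dots\le d_N$. Put $T_m=t_{d_m}$ and $P_m=\{c_1,\dots,c_m\}$.

*Step 1: choosing rates.* For every satellite $i$, client index $m$, and snapshot $h\le d_m$, introduce a variable $x^h_{i,m}\ge0$. It is a release rate at $i$, drawn from contact $b^h_i$ and active in snapshots $h,\dots,d_m$. Set $x^h_{i,m}=0$ for $h>d_m$. We impose
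$$\sum_m(T_m-t_{h-1})\,x^h_{i,m}\le b^h_i\qquad\text{for all }i,h,\tag{4}$$
$$\sum_{i\in Z}\sum_h\sum_{m'\le m}x^h_{i,m'}\le\tfrac12\delta(Z)\qquad\text{for all }m\text{ and }Z\subseteq\mathcal I\setminus P_m.\tag{5}$$

Start from $x=0$. Visit the variables in lexicographic order of $(h,i,m)$, and raise each as far as (4) and (5) permit.

For a fixed client index in (5), the permitted increase is the minimum of a cut function minus a modular function, which is a minimum cut problem. After scaling the input to integers, each step multiplies the common denominator by at most $2(T_m-t_{h-1})$. Hence $x$ is computed in polynomial time.

*Step 2: the routing.* Define
$$\beta^k_i=\tau_k\sum_{h\le k}\ \sum_{m:\,d_m\ge k}x^h_{i,m}.$$
By (4), $\beta$ is a postponement of $b$, so by Lemma 2 it suffices to route under $\beta$. In snapshot $k$, apply Lemma 3 with $F_k=\{c_m:d_m<k\}$.

We show that all deadlines are met, by induction on the deadline. Fix $c=c_m$ and assume that all clients with earlier deadlines meet them. This justifies the use of $F_k$ for $k\le d_m$. In each such snapshot, $c$ either ends with the whole model or gains at least
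$$\lambda^k=\min\{\tau_k\delta(Z)+\beta^k(Z):c\in Z\subseteq\mathcal I\setminus F_k\}.$$
It remains to prove that $\sum_{k\le d_m}\lambda^k\ge\alpha f_c(d_m)$.

*Step 3: accounting for expired rates.* Let
$$\rho^k_i=\sum_{h\le k}\sum_{m'}x^h_{i,m'}$$
be the total rate started at $i$ by snapshot $k$, whether active or expired. The expired rates belong to the clients in $F_k$, and $F_k$ is either empty or one of the prefixes $P_{m'}$. For $Z$ disjoint from $F_k$, constraint (5) therefore gives
$$\rho^k(Z)-\beta^k(Z)/\tau_k\le\tfrac12\delta(Z).$$
Consequently,
$$\lambda^k\ge\tau_k\min_{Z\ni c}\big[\tfrac12\delta(Z)+\rho^k(Z)\big].\tag{6}$$

*Step 4: comparison with even spreading.* Let $Z$ be an inclusion-minimal minimizer in (6). We claim that
$$\sum_{m'\le m}(T_{m'}-t_{h-1})\,x^h_{i,m'}=b^h_i\qquad\text{for all }i\in Z,\ h\le k.\tag{7}$$

Suppose (7) fails for some $i\in Z$ and $h\le k$. When $x^h_{i,m}$ was raised, the variables $x^h_{i,m'}$ with $m'>m$ were still zero, so (4) did not stop it. It was therefore stopped by (5), for some index $\bar m\ge m$ and some set $S\ni i$ disjoint from $P_{\bar m}$. In particular, $c\notin S$.

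Let $\rho'_j=\sum_{h'}\sum_{m'\le\bar m}x^{h'}_{j,m'}$, evaluated at that moment. Only variables with $h'\le h\le k$ had been raised, so $\rho'\le\rho^k$. Tightness for $S$ and feasibility for $S\setminus Z$ give
$$\rho'(S)=\tfrac12\delta(S),\qquad \rho'(S\setminus Z)\le\tfrac12\delta(S\setminus Z).$$
Together with (1), these imply
$$\tfrac12\delta(Z\setminus S)\le\tfrac12\delta(Z)+\rho'(S\cap Z)\le\tfrac12\delta(Z)+\rho^k(S\cap Z).$$
Thus $Z\setminus S$ is also a minimizer in (6). It contains $c$ and omits $i$, contradicting minimality. This proves (7).

Let $\sigma^k$ be given by (3) with $d=d_m$. Since $T_{m'}\le T_m$ for $m'\le m$, equation (7) gives $\rho^k_i\ge\sigma^k_i$ for every $i\in Z$. Hence
$$\lambda^k\ge\tau_k\min_{Z'\ni c}\big[\tfrac12\delta(Z')+\sigma^k(Z')\big].$$
Summing over $k\le d_m$ and applying Lemma 5 with $\mu=1/2$ completes the induction. ∎

**Corollary 8.** *Consider a feasible instance on a fixed mesh. With all capacities multiplied by $2.55$, one can find in polynomial time a routing in which each client finishes no later than it could if it were alone in the original network. Its WS and MM values are at most the original optima, for all nonnegative weights at once.*

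*Proof.* Let $d_c$ be the first snapshot with $f_c(d_c)\ge q$ in the original network. Since $2.55\,\alpha>1$, Theorem 7 applies in the enlarged network. ∎

**Remark 2.** Some loss is unavoidable when the server moves. Take satellites $o,z,v_i,w_i$ for $i=1,2,3$, with clients $v_i$. The links $ov_i$, $v_iw_i$, $w_iz$, and $zo$ have rates $5,2,1,1$, respectively. Let $\tau_1=1$ and $\tau_2=2$. The only contacts are $b^1_{w_i}=3$ and $b^2_o=12$.

Client $v_1$ alone can receive 21 units:

- In snapshot 1, each of $w_2,w_3$ sends 2 to $o$ through its client and 1 to $z$. Node $z$ sends 1 to each of $o$ and $w_1$. Then $o$ and $w_1$ send 5 and 2 to $v_1$.
- In snapshot 2, $o$ sends 10 to $v_1$ and 2 through $z$ to $w_1$. Then $w_1$ sends 4 to $v_1$.

By symmetry, $f_{v_i}(2)\ge21$ for all $i$. The chain $\{o,v_1,v_2,v_3,w_i\}\supseteq\{v_i,w_i\}$ is a cut of capacity 21. It contains both snapshot-1 arcs $(s,w_i)$ and $(z,o)$. In any routing, there is an $i$ such that at least one third of the data on that arc $(z,o)$ also uses $(s,w_i)$. Client $v_i$ then receives at most $20+2/3$ distinct units, so the price is at least $63/62$. $\Box$

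## IV. Global Model Distribution: Reconfigured Mesh

### A. One Reconfiguration

**Theorem 9.** *With one reconfiguration and any contact plan, the price of sharing is $O(\log^3n)$.*

*Proof.* Let the first block end at snapshot $d$, and let $f=\min_cf_c(K)$. Decompose a maximum flow for each client into paths. Call the client *late* if at least $f/2$ leaves the server after snapshot $d$, and *early* otherwise.

Theorem 6, applied to the second block, delivers a model of size $\Omega(f)$ to the late clients. It suffices to deliver size $\Omega(f/\log^3n)$ to the early clients, since the two routings can be scaled down and superimposed.

Define two undirected capacitated graphs.

- $G_1$ consists of disjoint copies of the first $d$ snapshots, without caching arcs, and with the server copies merged into a root. The server edges of snapshot $k$ have the postponed capacities $\tau_k\sigma^k_i$ from (3).
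- $G_2$ is the second mesh, with capacities summed over the second block. Let $\Delta$ be its cut function.

An early client $c$ has a flow of value $f/2$ that uses no contact after $d$. For $X\ni c$, extend a minimizing chain for $f_X(d)$ by $X,\dots,X$. This gives
$$f_X(d)+\Delta(X)\ge f/2.$$
So if $\Delta(X)<f/4$, Lemma 5 shows that every cut of $G_1$ separating the root from all copies of $X$ has capacity at least $(1-1/e)f/4\ge f/8$.

A *connector* is a tree in $G_1$ containing the root, together with an edge set of $G_2$ joining every early client to a satellite that has a copy in the tree. A fractional packing of connectors of total weight $q$ yields a routing of size $q$. Each piece follows its tree in the first block, using Lemma 2. It is then divided among the snapshots of the second block in proportion to their durations, and sent along its edge set.

By linear programming duality, it suffices to prove the following. For all edge lengths $\ell\ge0$, with $W=\sum_e\ell_e\,\mathrm{cap}(e)$ summed over both graphs, some connector has length $O(\log^3n)W/f$.

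For each early client $c$, let $R_c$ be the least radius for which the closed ball $X_c$ around $c$ in $G_2$ has $\Delta(X_c)<f/4$. It exists because the component of $c$ has $\Delta=0$. Take the copies of $X_c$ in $G_1$ as a group. The weights $8\,\mathrm{cap}(e)/f$ satisfy the group Steiner cut constraints. Hence some tree of length $O(\log^3n)W/f$ contains the root and meets every group.

We connect the clients greedily in $G_2$, as for online Steiner trees [18]. Order them arbitrarily, and let $\eta_c$ be the smaller of $R_c$ and the distance from $c$ to the nearest preceding client. A path of length at most $\eta_c$ joins $c$ to a preceding client or to a satellite with a copy in the tree.

Consider the $j$ clients with the largest values $\eta_c$, and let $\eta$ be the smallest of these values. These clients are pairwise at distance at least $\eta$. Around each, every ball of radius less than $\eta/2$ has boundary capacity at least $f/4$. Integrate these capacities over the radius. By the distance bound, each edge is charged for at most its length, so
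$$W\ge j\cdot\frac\eta2\cdot\frac f4.$$
The $j$th largest $\eta_c$ is thus at most $8W/(jf)$, and the paths have total length $O(\log n)W/f$. ∎

**Theorem 10.** *With two snapshots, the price of sharing can be $\Omega(\log^2n/(\log\log n)^2)$. Deciding feasibility is NP-hard, and hence so are WS and MM.*

*Proof.* Take a group Steiner instance with weights $x$, and make its root the server. Snapshot 1 contains the graph with capacity $x_e$ in each direction. For each group $g$, add a client $c_g$. For each $v\in g$, add a private relay linked only to $v$ in snapshot 1 and only to $c_g$ in snapshot 2, with sufficiently large capacities.

Every client has maximum flow at least one. A piece can reach $c_g$ only if it reaches a member of $g$ in snapshot 1. If $L$ is the minimum length of a tree containing the root and meeting all groups, then every routing satisfies $qL\le2\sum_e\ell_ex_e$. The instances of [14] give the first claim.

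For hardness, take a graph $H$ and a rational $q\ge1$. Use the construction on a star with center $s$ and leaves $V(H)$, with capacity $q-1$ on each edge. The groups are the edges of $H$.

Each leaf misses at least one unit of the model. All clients can be served exactly when the parts missed by adjacent vertices can be made disjoint. This holds exactly when the fractional chromatic number of $H$ is at most $q$, which is NP-hard to decide [19]. ∎

### B. Two Reconfigurations

Theorem 9 does not survive a second reconfiguration. The proof uses the layered construction of Zosin and Khuller [6] and the counting argument of Li and Laekhanukit [7]. We use a product version, for which the estimates are short.

**Theorem 11.** *With three snapshots and unit capacities, the price of sharing can be $\Omega(n^{0.012})$.*

*Proof.* Let $A=\{1,\dots,10\}^L$. A *box* is a subset $Q=Q_1\times\dots\times Q_L$ of $A$ with every $|Q_j|=2$. There are $45^L$ boxes.

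Introduce a client for each $c\in A$, a satellite $u_a$ for each $a\in A$, and satellites $v_Q,v'_Q$ for each box. For each $a\in Q$, add relays $z_{a,Q}$ and $z'_{Q,a}$. The links, all of capacity one, are:

- in snapshot 1, $s\,u_a$ and $u_a\,z_{a,Q}$;
- in snapshot 2, $z_{a,Q}\,v_Q$, $\ v_Q\,v'_Q$, and $v'_Q\,z'_{Q,c}$;
- in snapshot 3, $z'_{Q,c}\,c$.

Thus $n=O(90^L)$.

A client $c$ lies in $9^L$ boxes. For each such box $Q$, let $a$ be its corner opposite to $c$, and take the path
$$s,\ u_a,\ z_{a,Q},\ v_Q,\ v'_Q,\ z'_{Q,c},\ c.$$
Different boxes have different opposite corners, so these paths share no link. Hence $f_c(3)\ge9^L$.

Now fix a piece delivered to all clients. Let $U$ be the set of $a$ for which it uses $(s,u_a)$, and let $\mathcal Q$ be the set of boxes for which it uses $(v_Q,v'_Q)$. The boxes in $\mathcal Q$ cover $A$, and each contains some point $a(Q)\in U$.

Let $\nu(a,c)$ count the coordinates in which $a$ and $c$ agree. For fixed $a$, the number of $c\in A$ with $\nu(a,c)\ge L/3$ is at most
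$$\sum_{c\in A}8^{\nu(a,c)-L/3}=(17/2)^L.$$
For fixed $Q$, the number of $c\in Q$ with $\nu(a(Q),c)<L/3$ is at most
$$\sum_{c\in Q}2^{L/3-\nu(a(Q),c)}=(1.5\cdot2^{1/3})^L\le1.89^L.$$
Every client is counted in one of these two ways, so
$$10^L\le8.5^L|U|+1.89^L|\mathcal Q|.$$

Multiply by the size of the piece and sum over all pieces. The unit capacities give
$$q\,10^L\le8.5^L\,10^L+1.89^L\,45^L,$$
and therefore $q\le2\cdot8.505^L$. The price is at least $\frac12(9/8.505)^L=\Omega(n^{0.012})$. ∎

## V. Model Collection and Client Selection

In [1], local updates travel separately, and client selection with splittable flow is NP-hard. Suppose instead that the server needs only the weighted sum of the updates, and that relays may add corresponding blocks of coordinates. The sum of such blocks has the size of one block.

Let $b^k_i$ now denote the capacity from $i$ to the server. Client $c$ is ready in snapshot $\kappa_c$. Let $\hat f_c$ be the maximum flow from $c\S\kappa_c$ to $s\S K$. The client could upload on its own exactly when $\hat f_c\ge q$.

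**Corollary 12.** *On a fixed mesh, one can find in polynomial time a routing that aggregates the updates of all clients with $\hat f_c\ge2.55q$ by snapshot $K$. Hence, with capacities multiplied by $2.55$, all clients that could upload on their own in the original network can participate together.*

*Proof.* Reverse all arcs and the order of the snapshots. This gives a downloading instance on a fixed mesh, with $d_c=K+1-\kappa_c$ and $f_c(d_c)=\hat f_c$. Apply Theorem 7 to the stated clients, and reverse the resulting arborescences.

Each block of coordinates now has a tree directed toward the server. For every participating client $c$, the tree contains a copy of $c$ in snapshot $\kappa_c$ or later. The client inserts its weighted block at one such copy, and every node forwards the sum of its inputs. The arc loads are unchanged, and each client is counted once. ∎

## VI. Conclusions

With symmetric links, splittable multicast separates the two kinds of dynamics in a satellite network. Arbitrary server motion over a fixed mesh costs only a constant factor in capacity, even when every client is compared with its own earliest possible completion. One reconfiguration of the mesh raises the worst-case price to polylogarithmic, and a second raises it to polynomial.

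Three questions remain open: the best constants for a fixed mesh, the complexity of exact optimization in that case, and whether Theorem 7 has an analogue when future contacts are unknown.
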